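# How Fast Must Attention Decay? Approximation Thresholds for Calibrated Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation list is *calibrated* if its genres, weighted by the attention each position receives, match the user's interests. For items that mix several genres, Kleinberg, Ryu and Tardos gave a $(1-1/e)$-approximation for arbitrary decreasing attention weights and asked whether it can be improved. A platform, however, works with one attention curve $a_1\ge a_2\ge\cdots$, and a hardness proof that needs equal weights does not apply to it.

We prove lower bounds for each fixed curve under the Hellinger overlap measure. We define a constant $\rho$ from the curve and show that, under the randomized Exponential Time Hypothesis, no polynomial-time algorithm has ratio $\rho+\varepsilon$. When items may repeat, a randomized algorithm has ratio $\rho-\varepsilon$. Under the same hypothesis, with or without repeats, an approximation scheme exists if and only if $k\sqrt{a_k}=o(\sum_{j\le k}\sqrt{a_j})$. For $a_j=j^{-s}$, the lower bounds need only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The best ratio then stays between $0.773$ and $0.782$ for all $0\le s\le1.6$, and reaches $1$ exactly at $s=2$. At $s=1$, arbitrarily small constant additive error is achievable with repeats but NP-hard without them.

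## 1 Introduction

Users look at the top of a ranked list more than at the bottom, and ranking objectives account for this by discounting later positions. The discount is usually regarded as a modeling choice. It also affects computation. If it is steep enough, only a few positions matter and exhaustive search suffices. If it is flat, ranking contains subset selection. The discounts in common use lie between these extremes.

**Calibrated recommendations.** In the calibration problem of Steck [17], each item is a distribution over genres, and we seek a list whose weighted average is close to a target distribution. Kleinberg, Ryu and Tardos [13] measure closeness by *overlap measures*, the main example being the Hellinger overlap $\sum_g\sqrt{p(g)q(g)}$. They give $(1-1/e)$-approximations both for lists with repeated items and for lists without them, and they leave the optimal ratio open.

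**Attention curves.** In applications, the weights of a list of length $k$ are proportional to the first $k$ terms of a fixed sequence, which we call the *attention curve*. Examples are the nDCG curve $1/\log_2(j+1)$, the reciprocal-rank curve $1/j$, and the Zipf curves $j^{-s}$. A reduction for such a curve cannot choose its weights. It must also withstand algorithms that make up for a heavy position with many light ones.

**The present work: a lower bound for each curve.** We describe the best use of these trades by a concave program. Imagine that the items of the optimal list have disjoint genres and are hidden among decoys. An algorithm can divide its positions among the hidden items as it likes, but each genre is then hit a Poisson number of times. Roughly, $\rho$ is the fraction of the optimum that the best division retains in the worst case.

**Overview of results.** All results concern the Hellinger overlap, and algorithms may be randomized.

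In Sections 4 and 5 we show that, under the Exponential Time Hypothesis (ETH), $\rho$ is the exact approximation threshold with repeats. The lower bound also holds without repeats, where our algorithm approaches a related constant $\rho^\circ$.

In Section 6 we show that, under ETH, both models have a polynomial-time approximation scheme (PTAS) precisely when
$$\frac{k\sqrt{a_k}}{\sqrt{a_1}+\dots+\sqrt{a_k}}\longrightarrow0.$$
We also obtain the following ranges, which hold in both models unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

| Attention curve | Best polynomial-time ratio |
|---|---|
| nDCG | exactly $\mathbb E\sqrt{\mathrm{Poi}(1)}=0.7731\ldots$ |
| $j^{-s}$ for $0\le s\le1.6$, including reciprocal rank | in $[0.773,\,0.782]$ |
| $j^{-1.8}$ | in $[0.816,\,0.822]$ |
| $j^{-1.9}$ | in $[0.871,\,0.875]$ |
| $j^{-1.98}$ | in $[0.957,\,0.958]$ |
| $j^{-s}$ for $s\ge2$ | PTAS |

Thus $1-1/e$ can be improved, but decay itself helps very little until it is close to quadratic. At $s=1.6$, a bounded number of positions receives 99% of the attention, however long the list. The threshold is nevertheless within $0.01$ of its value for equal weights.

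In Section 7 we turn to additive error, where the transition moves to $s=1$. At this exponent the two models separate: there is an additive approximation scheme with repeats, and none without them unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2 Related Work

The model with decreasing weights and overlap measures comes from [13], as does the observation that promoting items in a list cannot hurt. We are not aware of earlier inapproximability results for calibration under a prescribed decaying curve.

The closest work on equal weights is by Barman, Fawzi and Fermé [3], who extend results of Dudycz et al. [6]. They show that a *Poisson concavity ratio* is the threshold for coverage with a sublinear concave reward; see also the recent work [8]. For square-root rewards this ratio is $\mathbb E\sqrt{\mathrm{Poi}(1)}$, so that constant is theirs. In their problem every selected set counts equally, and no question of dividing positions arises.

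We use several known tools. Maximizing the concave expected value of a Poisson rounding is due to Dughmi, Roughgarden and Yan [7]. Our reductions start from Feige's set systems [9], with the soundness for all collection sizes used by Feige, Lovász and Tetali [10]. Parameterized versions appear in [5, 14] under Gap-ETH; see also [12]. We derive the version we need from the ETH-based theorem of Guruswami et al. [11].

Bansal et al. [2] and Abboud et al. [1] give approximation schemes for diversified ranking under the DCG objective. Like us, they enumerate a prefix and round a relaxation. Their objective discounts the time at which a topic is covered, and slow decay helps their algorithms. For calibration, the same logarithmic curve is a hardest case.

## 3 Problem Statement and Poisson Allocations

### 3.1 Lists and Attention Curves

An *attention curve* is a fixed sequence $a_1\ge a_2\ge\dots>0$ such that $a_j$ can be computed to $m$ bits in time polynomial in $j$ and $m$. Write
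$$b_j=\sqrt{a_j},\qquad A_k=\sum_{j\le k}a_j,\qquad B_k=\sum_{j\le k}b_j.$$

An instance consists of a finite set of genres, a target distribution $p$, item distributions $q_1,\dots,q_n$, and a length $k\le n$. A list $\pi=\pi_1\dots\pi_k$ has overlap
$$G(\pi)=\sum_g\sqrt{p(g)\sum_{j\le k}\frac{a_j}{A_k}\,q_{\pi_j}(g)}.$$
We maximize $G$ either over all lists (*with repeats*) or over lists of distinct items (*without repeats*).

For a vector $z\in\mathbb R^n_{\ge0}$ of *exposures*, let
$$H(z)=\sum_g\sqrt{p(g)\sum_iz_iq_i(g)}.$$
This function is nondecreasing and subadditive, and $H(z)\le(\sum_iz_i)^{1/2}$ by Cauchy–Schwarz. A list gives item $i$ exposure $\sum_{j:\pi_j=i}a_j$. We write $H(\pi)=\sqrt{A_k}\,G(\pi)$ for the resulting value and $\mathrm{OPT}$ for its maximum.

Guarantees of randomized algorithms are in expectation, and numerical rounding errors are absorbed into $\varepsilon$. Accordingly, ETH means that 3SAT on $n$ variables has no randomized $2^{o(n)}$-time algorithm. The NP-hardness results exclude randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

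### 3.2 Poisson Allocations

For $x\in\mathbb R^k_{\ge0}$, take independent $N_j\sim\mathrm{Poi}(x_j)$ and define
$$\varphi(x)=\mathbb E\sqrt{\textstyle\sum_ja_jN_j}.$$
Let $\alpha(r)=\mathbb E\sqrt{\mathrm{Poi}(r)}$ and $\alpha=\alpha(1)=0.7731\ldots$. We will use the identity
$$y^\gamma=\frac{\gamma}{\Gamma(1-\gamma)}\int_0^\infty(1-e^{-\lambda y})\lambda^{-1-\gamma}\,d\lambda\qquad(y\ge0,\ 0<\gamma<1).\tag{1}$$
With $d\nu=\lambda^{-3/2}d\lambda/(2\sqrt\pi)$, it gives
$$\varphi(x)=\int(1-e^{-\psi_x(\lambda)})\,d\nu,\qquad\psi_x(\lambda)=\sum_jx_j(1-e^{-\lambda a_j}).\tag{2}$$
Hence $\varphi$ is nondecreasing and concave. Subadditivity of the square root gives
$$\varphi(x+x')\le\varphi(x)+\langle x',b\rangle.\tag{3}$$

**Definition 1 (Poisson threshold).** An *allocation* is a nonnegative $k\times k$ matrix $X$ with column sums at most $1$. Denote its rows by $X_i$. For $c\in\mathbb R^k_{\ge0}$, let
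$$V(c)=\max_X\sum_ic_i\varphi(X_i).$$
Call $c$ *$t$-flat* if $k\ge t$ and $c_1=\dots=c_t\ge c_{t+1}\ge\dots\ge c_k$. Define
$$\rho_t=\inf\left\{\frac{V(c)}{\langle c,b\rangle}: c\ne0\text{ is $t$-flat, of any length}\right\},\qquad\rho=\lim_{t\to\infty}\rho_t.$$
Define $V^\circ$, $\rho_t^\circ$ and $\rho^\circ$ in the same way, using only allocations whose row sums are also at most $1$.

The limits exist because $\rho_t$ and $\rho_t^\circ$ are nondecreasing in $t$. Applying (3) with constant $c$ shows that $\rho^\circ\le\rho\le1$. Rows represent hidden items and columns represent positions. Flatness reflects an algorithm's ability to guess any bounded number of top items.

### 3.3 Linearizing an Optimal List

If the items of a list have disjoint genres, its value is linear in $b$. The next lemma shows that every instance admits a linear lower bound of this kind that is exact at the optimum. Here $\mathbf 1_i$ denotes a unit vector.

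**Lemma 2.** *In either model, there are an optimal list $\pi^*$ and numbers $c_1\ge\dots\ge c_k\ge0$ such that $\|c\|_2\le1$, $\langle c,b\rangle=\mathrm{OPT}$, and*
$$H\Big(\sum_{i\le k}z_i\mathbf 1_{\pi_i^*}\Big)\ge\sum_{i\le k}c_i\sqrt{z_i}\qquad\text{for all }z\in\mathbb R^k_{\ge0}.\tag{4}$$

*Proof.* Take an optimal list $\pi$. Set $Q=\sum_ia_iq_{\pi_i}$ and
$$c_i=b_i\sum_{g:Q(g)>0}q_{\pi_i}(g)\sqrt{p(g)/Q(g)}.$$
Then $\langle c,b\rangle=\mathrm{OPT}$. By Cauchy–Schwarz, $c_i^2\le\sum_{g:Q(g)>0}p(g)a_iq_{\pi_i}(g)/Q(g)$, so $\|c\|_2\le1$. Cauchy–Schwarz also gives
$$\sum_i\sqrt{z_i}\,b_iq_{\pi_i}(g)\le\sqrt{Q(g)}\sqrt{\textstyle\sum_iz_iq_{\pi_i}(g)}.$$
Multiplying by $\sqrt{p(g)/Q(g)}$ and summing over $g$ proves (4) for $\pi$.

Now sort the pairs $(\pi_i,c_i)$ by decreasing $c_i$, and call the new list $\pi^*$. Sorting preserves (4) and cannot decrease $\langle c,b\rangle$. Taking $z=a$ gives $H(\pi^*)\ge\langle c,b\rangle\ge\mathrm{OPT}$, so equality holds throughout. ∎

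## 4 Approximating Calibration for a Fixed Curve

We begin with the algorithm that our lower bound will match.

**Theorem 3.** *For every attention curve and every $\varepsilon>0$, there is a randomized polynomial-time algorithm with ratio $\rho-\varepsilon$ with repeats, and one with ratio $\rho^\circ-\varepsilon$ without repeats.*

We prove a slightly stronger statement, which we will also use for additive error.

**Proposition 4.** *Fix $\varepsilon\in(0,1/2]$ and $t_0\ge1$. With repeats, a randomized polynomial-time algorithm achieves*
$$\mathbb E\,H(\pi)\ge(1-5\varepsilon)\mathrm{OPT}-\Delta.$$
*Here $\Delta\ge0$ is the maximum of $\langle c,b\rangle-V(c)$ over $t_0$-flat $c\in\mathbb R^k_{\ge0}$ with $\|c\|_2\le1$ and $\langle c,b\rangle\le\mathrm{OPT}$, and $\Delta=0$ if $k<t_0$. Without repeats, the same holds with $V^\circ$ in place of $V$.*

Theorem 3 follows by taking $t_0$ large, since $\Delta\le(1-\rho_{t_0})\mathrm{OPT}$, and likewise for $\rho^\circ_{t_0}$.

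*Proof of Proposition 4.* Let $L=\lceil1/\varepsilon\rceil$, and choose an integer $h_0\ge t_0$ with $2\varepsilon^{-3}e^{-\varepsilon h_0}\le\varepsilon$. If $k<h_0L^L$, use exhaustive search. Otherwise, try every $h\in\{h_0,h_0L,\dots,h_0L^{L-1}\}$ and every prefix of length $h$. Complete each prefix as follows, and return the best list found.

**The relaxation.** There is a variable $y_{ij}\ge0$ for each item $i$ and position $j>2h$, subject to $\sum_iy_{ij}\le1$. Without repeats, we also require $\sum_jy_{ij}\le1$, and $y_{ij}=0$ for items in the prefix. Let $z^0$ be the exposure vector of the prefix. With independent $N_{ij}\sim\mathrm{Poi}(y_{ij})$, put
$$Z=z^0+\sum_{i,j}a_jN_{ij}\mathbf 1_i,\qquad\Phi(y)=\mathbb E\,H(Z).$$
Write $Q_0=\sum_iz^0_iq_i$ and $\zeta_{ij}=1-e^{-\lambda a_jq_i(g)}$. By (1),
$$\Phi(y)=\sum_g\sqrt{p(g)}\int\Big(1-e^{-\lambda Q_0(g)}\,e^{-\sum_{i,j}y_{ij}\zeta_{ij}}\Big)d\nu,\tag{5}$$
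so $\Phi$ is concave.

The partial derivative in $y_{ij}$ is the expectation of $H(Z+a_j\mathbf 1_i)-H(Z)$. This quantity can be sampled, and it lies in $[0,v]$, where $v=\max_iH(a_1\mathbf 1_i)\le\mathrm{OPT}$. For a concave function on a convex set of diameter $d$, with unbiased gradient samples of norm at most $M$, projected stochastic gradient ascent has expected error $O(dM/\sqrt T)$ after $T$ steps [15]. Here $d\le\sqrt{2k}$ and $M\le v\sqrt{nk}$. We therefore maximize $\Phi$ to expected error $\varepsilon\,\mathrm{OPT}$ in polynomial time.

**Its value.** Take $\pi^*$ and $c$ from Lemma 2. The $L$ intervals $(h,Lh]$ are disjoint. So for one of our choices of $h$, with $t=Lh$,
$$\sum_{h<i\le t}c_ib_i\le\varepsilon\,\mathrm{OPT}.\tag{6}$$
Consider this $h$ and the prefix $\pi_1^*\dots\pi_h^*$.

Let $\tilde c_i=\min(c_i,c_t)$, which is $t_0$-flat, and let $X$ attain $V(\tilde c)$. (Without repeats, read $V^\circ$ for $V$ throughout.) By concavity we may average the first $t$ rows of $X$. The first $h$ rows then contribute at most $\varepsilon V(\tilde c)$. Delete these rows and the first $2h$ columns. By (3), deleting the columns costs at most $c_tB_{2h}$.

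Assign each remaining row $i$ to the item $\pi_i^*$, adding rows assigned to the same item. This gives a feasible $y$, and by (4),
$$\Phi(y)\ge\sum_{i\le h}c_ib_i-c_tB_{2h}+(1-\varepsilon)V(\tilde c).$$
Since $t\ge2h$, inequality (6) gives
$$\sum_{i\le h}c_ib_i-c_tB_{2h}\ge\sum_{i\le t}(c_i-c_t)b_i-\varepsilon\,\mathrm{OPT}=(1-\varepsilon)\mathrm{OPT}-\langle\tilde c,b\rangle.$$
Using $V(\tilde c)\ge\langle\tilde c,b\rangle-\Delta$, we conclude that $\max\Phi\ge(1-2\varepsilon)\mathrm{OPT}-\Delta$.

**Rounding.** Suppose that the pairs $(i,j)$ are split into groups, and each group independently selects at most one pair, with probabilities $y_{ij}$. A selected pair adds $a_j$ to the exposure of item $i$. The expected value of $H$ is then given by (5), with $e^{-\sum y_{ij}\zeta_{ij}}$ replaced by
$$\prod_{\text{groups}}\Big(1-\sum_{(i,j)\in\text{group}}y_{ij}\zeta_{ij}\Big)\le e^{-\sum_{i,j}y_{ij}\zeta_{ij}}.$$
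It is therefore at least $\Phi(y)$. With repeats, we group by position, fill empty positions arbitrarily, and are done.

Without repeats, we group by item and use the probabilities $(1-\varepsilon)y_{ij}$. By concavity, the expected value is at least $(1-\varepsilon)\Phi(y)$. Let $C_\ell$ count the items that select a position at most $\ell$, and let
$$D=\max_{\ell>2h}\big(C_\ell-(\ell-h)\big)^+.$$
Sort the selected items by their selected position, discard the first $D$, and place the others consecutively after the prefix. By the choice of $D$, no surviving item is placed later than the position it selected. Fill the rest of the list with unused items. By subadditivity, the loss is at most $D\cdot\mathrm{OPT}$.

Each $C_\ell$ is a sum of independent indicators with mean at most $(1-\varepsilon)(\ell-2h)$. Since $x^+\le e^{\varepsilon x}/\varepsilon$ and $(e^\varepsilon-1)(1-\varepsilon)\le\varepsilon-\varepsilon^2/2$,
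$$\mathbb E D\le\frac{e^{-\varepsilon h}}{\varepsilon}\sum_{m\ge1}e^{-m\varepsilon^2/2}\le2\varepsilon^{-3}e^{-\varepsilon h}\le\varepsilon.$$
Optimization, scaling and discarding each lower our bound by at most $\varepsilon\,\mathrm{OPT}$, which proves the proposition. ∎

## 5 Lower Bounds for a Fixed Curve

We now show that the guarantee with repeats cannot be improved for any curve.

**Theorem 5.** *For every attention curve and every $\varepsilon>0$, ETH implies that no polynomial-time algorithm has ratio $\rho+\varepsilon$, with or without repeats. For $a_j=j^{-s}$ with $0\le s<2$, achieving this ratio is NP-hard.*

Our starting point is the following form of Feige's construction, proved in Appendix A.

**Lemma 6.** *Fix $\varepsilon>0$. Consider a finite probability space $(\Omega,\mu)$, an integer $\kappa$, and an indexed family of $M\kappa$ subsets, each of measure $1/\kappa$, where $M\ge2$. We wish to distinguish two cases.*

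- **Yes:** *some $\kappa$ of the sets partition $\Omega$.*
- **No:** *for every $m$, the union of any $m$ sets has measure at most $(1+\varepsilon)(1-e^{-m/\kappa})$.*

*This is NP-hard, even if $M$ is a constant depending on $\varepsilon$ and $\kappa$ exceeds any given constant. With $M$ unrestricted, ETH excludes algorithms with running time $f(\kappa)\cdot\mathrm{poly}(\text{input size})$ for every computable $f$.*

Call $c\in\mathbb Q^k_{\ge0}$ *$\kappa$-blocked* if $k\ge\kappa$, $c$ is constant on each of the first $\lfloor k/\kappa\rfloor$ blocks of $\kappa$ consecutive coordinates, and $c$ vanishes afterwards.

**Lemma 7.** *Given a set system as in Lemma 6 and a $\kappa$-blocked $c$ with $\|c\|_2\le1$, we can construct in polynomial time a calibration instance of length $k$ with the following properties. In the Yes case, some list without repeats has $H\ge\langle c,b\rangle$. In the No case, every list, even with repeats, has $H\le(1+\varepsilon)V(c)$.*

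We first derive the theorem. The ratio $V(c)/\langle c,b\rangle$ is invariant under scaling, so the condition $\|c\|_2\le1$ can always be arranged.

*Proof of Theorem 5.* **General curves.** Suppose that an algorithm has ratio $\rho''>\rho$. Fix a rational $\rho'\in(\rho,\rho'')$ and a small $\varepsilon$ with $(1+\varepsilon)\rho'<(1-\varepsilon)\rho''$.

Given a set system, put $t=\kappa\lceil1+1/\varepsilon\rceil$. Since $\rho_t<\rho'$ and $V$ is continuous, some rational $t$-flat $c$ satisfies $V(c)<\rho'\langle c,b\rangle$. Both sides can be computed to any precision. A search therefore finds such a $c$ in time bounded by a computable function of $\kappa$.

Extend $c$ by zeros, and let $c'_i=c_{\kappa\lceil i/\kappa\rceil}$ for $i\le k$. Then $c'$ is $\kappa$-blocked, $c'\le c$, and
$$\langle c-c',b\rangle\le\sum_{i>t-\kappa}(c_i-c_{i+\kappa})b_i\le\kappa c_1b_{t-\kappa}\le\frac{\kappa}{t-\kappa}\,c_1B_{t-\kappa}\le\varepsilon\langle c,b\rangle.$$
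Apply Lemma 7 to $c'$. The optimum is at least $(1-\varepsilon)\langle c,b\rangle$ in the Yes case and at most $(1+\varepsilon)\rho'\langle c,b\rangle$ in the No case. The algorithm's output never exceeds the optimum, so a constant number of runs distinguishes the cases with probability $2/3$. This contradicts Lemma 6.

**Zipf curves.** Let $\sigma=s/2<1$. Fix $t$ with $(1-\sigma)B_t\ge1/\varepsilon$, and fix a nonzero rational $t$-flat $c$ with $V(c)\le(\rho+\varepsilon)\langle c,b\rangle$. These choices do not depend on the set system.

Form $\hat c$ by repeating each coordinate of $c$ exactly $\kappa$ times. Every position $j$ in block $i$ has $b_j\ge\kappa^{-\sigma}b_i$, so
$$\langle\hat c,b\rangle\ge\kappa^{1-\sigma}\langle c,b\rangle.$$

Take any allocation for $\hat c$. By (3), deleting its first block of columns costs at most $c_1B_\kappa\le c_1\kappa^{1-\sigma}/(1-\sigma)$. Let $\bar X_{iu}$ be $1/\kappa$ times the sum of its entries in row block $i$ and column block $u+1$, with the last column of $\bar X$ equal to zero. Then $\bar X$ is an allocation for $c$.

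Positions in block $u+1$ have $a_j\le\kappa^{-s}a_u$. By concavity, after the deletion the values of $\varphi$ in row block $i$ sum to at most $\kappa^{1-\sigma}\varphi(\bar X_i)$. Since $c_1B_t\le\langle c,b\rangle$, we obtain
$$V(\hat c)\le\kappa^{1-\sigma}\Big(V(c)+\frac{c_1}{1-\sigma}\Big)\le(\rho+2\varepsilon)\langle\hat c,b\rangle.$$
The length of $\hat c$ is $O(\kappa)$. Lemma 7 thus gives a polynomial-time reduction with gap $(1+\varepsilon)(\rho+2\varepsilon)$, and $\varepsilon$ is arbitrary. ∎

*Proof of Lemma 7.* For each block $\ell$, create a copy of $\Omega$ as a set of genres, with
$$p(\ell,\omega)=\kappa c_{\ell\kappa}^2\,\mu(\omega).$$
Put the remaining mass $1-\|c\|_2^2$ on a genre that no item uses. For each block $\ell$ and each set $S$, create an item distributed as $\mu$ conditioned on $S$, in copy $\ell$. There are at least $k$ items because $M\ge2$.

Given a list, let $J_\ell$ be the set of positions holding items of copy $\ell$, and let $S_j$ be the set in position $j$. Then
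$$H(\pi)=\sum_\ell\kappa c_{\ell\kappa}\;\mathbb E_{\omega\sim\mu}\sqrt{Y_\ell(\omega)},\qquad Y_\ell(\omega)=\sum_{j\in J_\ell:\ \omega\in S_j}a_j.\tag{7}$$
In the Yes case, place a partition of copy $\ell$ in block $\ell$, and fill any remaining positions with unused items. By (7), the value is at least $\langle c,b\rangle$.

In the No case, fix $\ell$ and $\lambda$. Form a random set $T$ by including each $j\in J_\ell$ independently with probability $1-e^{-\lambda a_j}$. Then
$$\mathbb E_\omega\big[1-e^{-\lambda Y_\ell}\big]=\mathbb E_T\,\mu\Big(\bigcup_{j\in T}S_j\Big)\le(1+\varepsilon)\big(1-e^{-\mathbb E|T|/\kappa}\big),$$
by the No property and Jensen's inequality. Let $x^\ell$ equal $1/\kappa$ on $J_\ell$ and zero elsewhere, so that $\mathbb E|T|/\kappa=\psi_{x^\ell}(\lambda)$. Integrating against $\nu$ gives $\mathbb E_\omega\sqrt{Y_\ell}\le(1+\varepsilon)\varphi(x^\ell)$.

The matrix whose $\kappa$ rows in block $\ell$ all equal $x^\ell$, and whose other rows vanish, is an allocation. Hence (7) is at most $(1+\varepsilon)V(c)$. ∎

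## 6 The Threshold as a Function of Decay

### 6.1 Curves with an Approximation Scheme

**Theorem 8.** *Let $\theta=\limsup_kkb_k/B_k$. Then*
$$\alpha\le\rho^\circ\le\rho\le1-(1-\alpha)\theta,$$
*and $\theta=0$ implies $\rho^\circ=1$. Consequently, under ETH, each model has a randomized PTAS if and only if $\theta=0$.*

*Proof.* Fix $r\in(0,1]$, and let $X_{ij}$ be the length of $((i-1)r,ir]\cap(j-1,j]$. Each row sums to $r$, and each column sums to at most $1$. Each row is a convex combination of the vectors $r\mathbf 1_j$, and $\varphi(r\mathbf 1_j)=\alpha(r)b_j$. By concavity,
$$\sum_{i\le\ell}\varphi(X_i)\ge\frac{\alpha(r)}r\,B_{\lfloor r\ell\rfloor}\qquad(\ell\le k).$$
A $t$-flat vector is a nonnegative combination of indicators of prefixes of length at least $t$. Therefore
$$\rho^\circ\ge\frac{\alpha(r)}r\,\liminf_{\ell\to\infty}\frac{B_{\lfloor r\ell\rfloor}}{B_\ell}.\tag{8}$$
Taking $r=1$ gives $\rho^\circ\ge\alpha$.

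If $\theta=0$ and $m=\lfloor r\ell\rfloor$, then $B_\ell-B_m\le\ell b_m=o(B_m)$, so the limit in (8) is $1$. Since $\alpha(r)\ge1-e^{-r}$, letting $r\to0$ gives $\rho^\circ=1$.

For the upper bound, let $c$ be the all-ones vector of length $k$. Concavity gives $V(c)\le k\varphi(1/k,\dots,1/k)$. This value of $\varphi$ is the expectation of $\|\beta\|_2$, where $\beta$ consists of $N\sim\mathrm{Poi}(1)$ independent uniform samples from $b_1,\dots,b_k$. The difference $\|\beta\|_1-\|\beta\|_2$ is nondecreasing in each coordinate, so it is at least $(N-\sqrt N)b_k$. Taking expectations,
$$V(1,\dots,1)\le B_k-(1-\alpha)kb_k.\tag{9}$$
This vector is $t$-flat whenever $k\ge t$, which proves the upper bound. ∎

For the nDCG curve, $kb_k/B_k\to1$, so $\rho^\circ=\rho=\alpha$. The lower bound is again NP-hardness, by (9) and Lemma 7 with $k=\kappa$ and constant $c$. For $a_j=j^{-s}$ we have $\theta=\max(0,1-s/2)$, which places the transition at $s=2$.

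### 6.2 Sharper Bounds for Zipf Curves

For $1<s<2$, let $\tau=\tau(s)$ be the unique positive solution of
$$\int_0^1e^{\tau(1-\lambda)}\lambda^{-1/2}\,d\lambda=\frac s{s-1},\tag{10}$$
and define
$$K(s)=\frac{e^{-\tau}}{\sqrt\pi}\left(\frac{\tau s}{s-1}+1-\frac s2\right)^{1-s/2}\Gamma\!\left(1-\frac1s\right)^{s/2}.$$

**Theorem 9.** *Let $a_j=j^{-s}$ with $0\le s<2$. For every $r\in(0,1]$ and every $s'\in(1,2)$ with $s'\ge s$,*
$$\alpha(r)\,r^{-s/2}\le\rho^\circ\le\rho\le K(s').$$
*As $\eta=1-s/2$ tends to zero, both $\rho^\circ$ and $\rho$ equal $1-\eta\ln(1/\eta)+O(\eta)$.*

The left side of (10) equals $2\sum_{m\ge0}(2\tau)^m/(2m+1)!!$, so these bounds are easy to evaluate. The following choices give the table in the introduction, with bounds rounded outward.

| $s$ | $r$ | Lower bound | $s'$ | $\tau(s')$ | Upper bound |
|---|---|---|---|---|---|
| $\le1.6$ | $1$ | $0.773$ | $1.6$ | $0.4201$ | $0.782$ |
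| $1.8$ | $0.36$ | $0.816$ | $1.8$ | $0.1747$ | $0.822$ |
| $1.9$ | $0.17$ | $0.871$ | $1.9$ | $0.0807$ | $0.875$ |
| $1.98$ | $0.034$ | $0.957$ | $1.98$ | $0.0152$ | $0.958$ |

To prove the upper bound, we charge each position a power of its attention and bound what a row can buy with a given budget.

**Lemma 10.** *For every curve, every $s\in(1,2)$ and every $x\in\mathbb R^k_{\ge0}$,*
$$\varphi(x)\le K(s)\Big(\sum_jx_ja_j^{1/s}\Big)^{s/2}.$$

*Proof of Theorem 9.* The lower bound is (8), since $B_{\lfloor r\ell\rfloor}/B_\ell\to r^{1-s/2}$.

For the upper bound, put $\gamma=1/s'$, $\sigma=s'/2$ and $S_k=\sum_{j\le k}a_j^\gamma$. Since $s\le s'$, we have $S_k\to\infty$. Take the $t$-flat vector $c_i=a_{\max(i,t)}^{\gamma-1/2}$. It satisfies $c_i^{1/(1-\sigma)}\le a_i^\gamma$ and $\langle c,b\rangle\ge S_k-S_t$. For any allocation $X$, Lemma 10 and Hölder's inequality give
$$\sum_ic_i\varphi(X_i)\le K(s')\Big(\sum_ic_i^{1/(1-\sigma)}\Big)^{1-\sigma}\Big(\sum_{i,j}X_{ij}a_j^\gamma\Big)^\sigma\le K(s')\,S_k.$$
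Letting $k\to\infty$ shows that $\rho_t\le K(s')$ for every $t$.

For the last assertion, $r=\eta$ gives $\rho^\circ\ge(1-\eta/2)\eta^\eta$. The left side of (10) is at least $2+4\tau/3$ and the right side is $2+O(\eta)$, so $\tau=O(\eta)$. Hence $K(s)=\eta^\eta(1+O(\eta))$. Finally, $\eta^\eta=1-\eta\ln(1/\eta)+O(\eta)$. ∎

*Proof of Lemma 10.* Put $\gamma=1/s$, $d=\gamma-1/2$ and $W=\tau/(1-\gamma)+d/\gamma$. Thus $W$ is the expression in parentheses that is raised to the power $1-s/2$ in $K(s)$. Define
$$F(\psi)=\int_0^\infty(1-e^{-\psi})\lambda^{-3/2}d\lambda,\qquad C(\psi)=\int_0^\infty\psi\,\lambda^{-1-\gamma}d\lambda.$$
By (1) and (2),
$$\varphi(x)=\frac{F(\psi_x)}{2\sqrt\pi},\qquad\sum_jx_ja_j^\gamma=\frac{\gamma\,C(\psi_x)}{\Gamma(1-\gamma)}.$$

We compare $\psi_x$ with
$$\psi_*(\lambda)=\begin{cases}\tau\lambda,&\lambda\le1,\\ \tau+d\ln\lambda,&\lambda>1.\end{cases}$$
Integration by parts and (10) give $F(\psi_*)=2e^{-\tau}W$ and $C(\psi_*)=W/\gamma$. The inequality to be proved is unchanged when all $a_j$ are multiplied by a common factor. For $x\ne0$ we may therefore assume that $C(\psi_x)=C(\psi_*)$.

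Let
$$D(\lambda)=\big(e^{-\psi_*(\lambda)}-e^{-\tau}\lambda^{-d}\big)\lambda^{-1/2}.$$
This function vanishes for $\lambda\ge1$, and (10) says that $\int_0^1D=0$. On $(0,1]$ it has the sign of $\tau(1-\lambda)+d\ln\lambda$, which is concave, tends to $-\infty$ at $0$, and vanishes at $1$. So for some $\lambda_0\in(0,1]$, we have $D\le0$ before $\lambda_0$ and $D\ge0$ after it.

By concavity of $1-e^{-y}$,
$$\begin{aligned}F(\psi_x)-F(\psi_*)&\le\int_0^\infty e^{-\psi_*}(\psi_x-\psi_*)\lambda^{-3/2}d\lambda\\&=e^{-\tau}\big(C(\psi_x)-C(\psi_*)\big)+\int_0^1D(\lambda)\Big(\frac{\psi_x(\lambda)}\lambda-\tau\Big)d\lambda\\&=\int_0^1D(\lambda)\Big(\frac{\psi_x(\lambda)}\lambda-\frac{\psi_x(\lambda_0)}{\lambda_0}\Big)d\lambda.\end{aligned}$$
The last integrand is nonpositive, because $\psi_x(\lambda)/\lambda$ is nonincreasing. Thus $\varphi(x)\le e^{-\tau}W/\sqrt\pi$ whenever $\sum_jx_ja_j^\gamma=W/\Gamma(1-\gamma)$. This is the stated inequality. ∎

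## 7 Additive Error and the Cost of Forbidding Repeats

Since $G$ takes values in $[0,1]$, additive guarantees are also natural. An *additive scheme* is a family of randomized polynomial-time algorithms, one for each $\varepsilon>0$, with $\mathbb E\,G(\pi)\ge\max G-\varepsilon$.

**Theorem 11.** *Let $a_j=j^{-s}$ with $s\ge0$. There is an additive scheme with repeats if $s\ge1$, and without repeats if $s>1$. In all other cases, achieving some constant additive error is NP-hard.*

In particular, the multiplicative hardness for $1<s<2$ necessarily comes from instances whose optimal overlap tends to zero.

*Proof.* **Case 1: $s>1$.** Choose the best prefix of length $\min(h,k)$ and complete it arbitrarily. By subadditivity of $H$, and since $A_k\ge1$, the loss in $G$ is at most $(\sum_{j>h}a_j)^{1/2}$. This tends to zero as the constant $h$ grows.

**Case 2: $s<1$.** Apply Lemma 7 with $k=\kappa$ and $c_i=1/\lceil\sqrt\kappa\rceil$. In the Yes case, the overlap is at least $c_1B_\kappa/\sqrt{A_\kappa}$, which tends to $\sqrt{1-s}/(1-s/2)>0$. By (9), the overlap in the No case is at most this quantity times
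$$(1+\varepsilon)\big(1-(1-\alpha)(1-s/2)+o(1)\big).$$
For small $\varepsilon$ and large $\kappa$, this is a constant additive gap in both models.

**Case 3: $s=1$, with repeats.** Fix an integer $R$. For $i\le k/R$, allocate the positions $(i-1)R+1,\dots,iR$ entirely to row $i$. Then $\varphi(X_i)\ge\alpha(R)b_i/\sqrt R$. For nonnegative $c$ with $\|c\|_2\le1$, Cauchy–Schwarz gives
$$\langle c,b\rangle-V(c)\le\Big(1-\frac{\alpha(R)}{\sqrt R}\Big)\sqrt{A_k}+\sqrt{1+\ln R},$$
where the last term accounts for the rows $i>k/R$. Now $\alpha(R)/\sqrt R\to1$ and $A_k\to\infty$. For a suitable $R$ and all large $k$, Proposition 4 therefore applies with $\Delta\le\varepsilon\sqrt{A_k}$. Bounded $k$ is handled by exhaustive search.

**Case 4: $s=1$, without repeats.** The algorithm of Case 3 combines many light positions. We prevent this by reserving most positions for filler items, each of which needs one particular exposure.

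*Construction.* Take the NP-hard problem of Lemma 6 with $\varepsilon=1/200$ and constant $M$. In the No case, any $4\kappa$ sets cover measure at most $1.005(1-e^{-4})<0.99$. Put
$$C=400M,\qquad L=\lceil\ln(2\kappa)\rceil,\qquad n_m=\kappa C^m,\qquad k=2n_L.$$
Then $k$ is polynomial in $\kappa$, and $A_k\le(2+\ln C)L$.

For $1\le m\le L$, split the *window* of positions $(n_m,2n_m]$ into consecutive blocks of size $\kappa$. A block $I$ in window $m$ has total attention
$$T_I=\sum_{j\in I}\frac1j\in\Big[\frac{\kappa}{2n_m},\frac\kappa{n_m}\Big],$$
so $\sum_IT_I\ge L/2$. Give each block its own copy of $\Omega$, with target measure $T_I\mu$, and one *set item* for each set, as in Lemma 7. For each position $j$ outside the windows, create a genre of target mass $1/j$ and one *filler item* supported on that genre.

Call the resulting measure $P$. Its total mass is $A_k$, and we set $p=P/A_k$. For a list with exposures $z$, write $Q=\sum_iz_iq_i$. Comparing $\sqrt{xy}$ with $\min(x,y)$ on one side, and using Cauchy–Schwarz on the other, gives
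$$1-\frac{\|P-Q\|_1}{2A_k}\le G\le\sqrt{1-\Big(\frac{\|P-Q\|_1}{2A_k}\Big)^2}.\tag{11}$$

*The Yes case.* Put every filler in its own position and a partition in every block. Then
$$\|P-Q\|_1=\sum_I\sum_{j\in I}\Big|\frac1j-\frac{T_I}\kappa\Big|\le\kappa\sum_I\Big(\max_{j\in I}\frac1j-\min_{j\in I}\frac1j\Big)\le\frac\kappa{n_1}\le1.$$
By (11), $G\to1$ as $\kappa$ grows.

*The No case.* Take any list without repeats. Split $\|P-Q\|_1=E_1+E_2$ into the contributions of the filler genres and of the copies of $\Omega$. Let $f(y)$ be the distance from $y$ to the set
$$\mathcal Y=\{0\}\cup\bigcup_{m=1}^L\Big[\frac1{2n_m},\frac1{n_m}\Big].$$
Because no item repeats, the nonzero exposures are exactly $1,1/2,\dots,1/k$. Hence $\sum_if(z_i)=\sum_{j\le k}f(1/j)$, and window positions contribute nothing to the right side. Index each filler by its own position. As $f$ is $1$-Lipschitz,
$$\sum_{\text{set items }i}f(z_i)=\sum_{\text{fillers }j}\big(f(1/j)-f(z_j)\big)\le E_1.$$
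Round the exposure of every set item to a nearest point of $\mathcal Y$. After rounding, the total $\ell_1$ error on the copies is at most $E_1+E_2$.

Consider the copy of a block $I$ in window $m$. Each of its rounded exposures is either *large*, meaning at least $1/(2n_m)$, or at most $1/(Cn_m)$.

- If more than $4\kappa$ exposures are large, the copy receives mass at least $2T_I$, so its error is at least $T_I$.
- Otherwise, the sets with large exposure miss a region of target mass at least $T_I/100$. The other items supply at most $M\kappa/(Cn_m)\le T_I/200$, so the error is at least $T_I/200$.

Summing over the blocks gives $\|P-Q\|_1\ge L/400\ge A_k/(400(2+\ln C))$. By (11), $G$ is bounded away from $1$ by an absolute constant. ∎

## 8 Conclusion

We have shown how the approximability of Hellinger calibration depends on the attention curve. Under ETH, Poisson allocations give the exact threshold with repeats, and one growth condition decides whether either model has an approximation scheme. For the nDCG and reciprocal-rank curves, the guarantee of [13] can be raised to $0.773$, but not to $0.782$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

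Several questions remain. Without repeats, we have in general only placed the threshold in $[\rho^\circ,\rho]$. Is it always $\rho$? Theorem 11 shows that the two models can differ for additive error. We also do not know whether $\rho$ has a closed form for Zipf curves with $0<s<2$, or whether it is monotone in $s$. Finally, our hard instances use many genres, and it would be useful to know how the thresholds change when each item mixes only a few.

## Appendix A: Deferred Proof of Lemma 6

The argument follows Feige [9]. Limited independence keeps the construction polynomial when the alphabets are large.

**The source problem.** A *Label Cover* instance is a bipartite multigraph whose left vertices $U$ all have the same degree, together with a map $\chi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e$ if $\chi_e$ sends the label of its left endpoint to the label of its right endpoint. For fixed $\delta>0$, consider distinguishing satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges. We need two facts:

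(a) This problem is NP-hard with constant alphabets.

(b) With unrestricted alphabets, ETH excludes running time $f(|U|)\cdot\mathrm{poly}(\text{input size})$ for every computable $f$.

Both come from the problem of distinguishing satisfiable 2-CSPs from those of value at most $1-\gamma$, for an absolute constant $\gamma>0$. The PCP theorem [4] makes that problem NP-hard over a constant alphabet. By [11, Theorem 1.2], ETH excludes running time $f(v)\cdot\mathrm{poly}(\text{input size})$, where $v$ is the number of variables.

For (b), we may assume that there are at most $2v^2$ constraints. Indeed, if a pair of variables carries a fraction $w$ of the constraints, replace them by $\lceil v^2w\rceil$ copies of their conjunction. This preserves satisfiability and leaves a gap of at least $\gamma/2$.

Now put the constraints on the left, labeled by their satisfying assignments, and the variables on the right. This gives Label Cover with left degree $2$ and a constant gap. By Rao's theorem [16], the $r$-fold parallel repetition of an instance of value at most $1-\gamma'$ has value at most $(1-\gamma'/2)^{\Omega(\gamma'r)}$, regardless of the alphabets. A constant number of repetitions proves (a) and (b). We may assume that $|\Sigma|\ge2$ and, by taking disjoint copies, that $|U|$ exceeds any given constant.

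**The construction.** Let $h$ be a power of two and $D$ a positive integer, both constants to be chosen. Sample a point of $\Omega$ as follows.

1. Pick a right vertex with probability proportional to its degree.
2. Pick $h$ independent uniform edges $e_1,\dots,e_h$ at that vertex, with left endpoints $u_1,\dots,u_h$.
3. Independently pick $\xi:\Sigma'\to[h]$ from a $D$-wise independent uniform family of polynomial size. Polynomials of degree less than $D$ over a field of characteristic two, with truncated values, provide such a family.

The space $\Omega$ has polynomial size, and each $u_r$ is uniform on $U$. For $u\in U$, $r\in[h]$ and $\sigma\in\Sigma$, define
$$S(u,r,\sigma)=\{u_r=u\ \text{ and }\ \xi(\chi_{e_r}(\sigma))=r\}.$$
With $\kappa=h|U|$ and $M=|\Sigma|$, there are $M\kappa$ sets, each of measure $1/\kappa$.

**Completeness.** Given a satisfying labeling $\sigma(\cdot)$, take the $\kappa$ sets $S(u,r,\sigma(u))$. At any point of $\Omega$, all the labels $\chi_{e_r}(\sigma(u_r))$ equal the label $\sigma'$ of the right vertex. The point therefore lies in exactly one chosen set, namely the one with $r=\xi(\sigma')$ and $u=u_r$.

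**Soundness.** Take $m=\beta\kappa$ sets. Their union has measure at most $\min(\beta,1)$. Since $1-e^{-\beta}\ge\beta/(1+\beta)$, this suffices unless $\varepsilon\le\beta\le1/\varepsilon$.

Let $\Lambda(u,r)$ be the set of labels $\sigma$ for which $S(u,r,\sigma)$ is chosen. For the sampled edges, put
$$N=\sum_r|\Lambda(u_r,r)|,\qquad P_r=\chi_{e_r}(\Lambda(u_r,r)).$$
Then $\mathbb EN=h\beta$, so $\Pr[N>D]\le h\beta/D$.

Fix $r\ne r'$. Label each left vertex $u$ by a uniform element of $\Lambda(u,r)$. Label each right vertex by choosing a uniform incident edge, with left endpoint $u'$, and mapping a uniform element of $\Lambda(u',r')$ along that edge. Use arbitrary labels when these sets are empty. The expected fraction of satisfied edges is at least
$$\Pr[N\le D,\ P_r\cap P_{r'}\ne\emptyset]\,/\,D^2,$$
so this probability is at most $D^2\delta$.

Suppose now that $N\le D$ and the sets $P_r$ are pairwise disjoint. The point is covered exactly when $\xi(y)=r$ for some $r$ and some $y\in P_r$. These events are independent, so the point is covered with probability at most $1-(1-1/h)^N$. By Jensen's inequality, the union has measure at most
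$$1-(1-1/h)^{h\beta}+\frac{h\beta}D+h^2D^2\delta.$$
Choose $h$ large, then $D$ large, then $\delta$ small. This expression is then at most $(1+\varepsilon)(1-e^{-\beta})$ for all $\beta\in[\varepsilon,1/\varepsilon]$. Facts (a) and (b) now give the two hardness statements. ∎
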